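# Drift, Noise and Depth: The Parallel Complexity of Running SGD on Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is run one step after another, and parallel hardware is normally used only inside a step. We determine how far the steps themselves can be parallelized when the loss is nonconvex. Suppose that the sample losses have bounded and Lipschitz Hessians, and let $\eta$ be the step size, $\sigma$ the noise level and $\Delta$ the initial gap. We show that the first $T$ iterates can be computed to any prescribed accuracy in
$$\tilde O\big(1+\Delta^{1/4}(\eta T)^{3/4}+\sigma^{2/3}\eta^{4/3}T\big)$$
parallel rounds, with $\tilde O(T)$ gradient and Hessian queries in total. No stability of the trajectory is assumed. For $1\le\Delta\le\eta T$ we prove a matching lower bound against all randomized algorithms. The optimal number of rounds is thus $\tilde\Theta(T^{3/4})$ for gradient descent, $\tilde\Theta(T^{3/8})$ for SGD with step size $T^{-1/2}$, and $\tilde\Theta(\eta^{4/3}T)$ for long runs at a fixed step size. The algorithm is a Newton iteration on whole trajectories, with a discount factor that is squared at every round. The lower bound is a ratchet driven by the gradient noise.

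## 1 Introduction

Data and model parallelism shorten each step of training, but they do not remove the dependence of a step on the previous one. *Parallel-in-time* methods try to remove it. They guess a stretch of the trajectory, evaluate the gradients at all guessed points simultaneously, and correct the guess (Schroder, 2017; Lim et al., 2024; Araújo et al., 2026).

These methods are well understood for stable dynamics. Gonzalez et al. (2025) show that parallel Newton iterations converge quickly under a negative Lyapunov exponent, and that the underlying problem becomes exponentially ill-conditioned under a positive one. Nonconvex training is not stable, since negative curvature amplifies errors exponentially. To our knowledge, the best general guarantee in this setting is that of Picard iteration, which takes about $\eta T$ rounds for $T$ steps of size $\eta$. At a constant step size, this saves at most a constant factor. We therefore ask:

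> *How many sequential rounds does it take to reproduce $T$ steps of SGD on a nonconvex loss?*

We answer this question up to logarithmic factors for losses with Lipschitz Hessians. The table lists three special cases, with $\Delta=1$.

| Setting | Picard iteration | Optimal (this paper) |
|---|---|---|
| $\sigma=0$, $\eta=1$ | $T$ | $T^{3/4}$ |
| $\sigma=1$, $\eta=T^{-1/2}$ | $T^{1/2}$ | $T^{3/8}$ |
| $\sigma=1$, $T\ge\eta^{-7/3}$ | $\eta T$ | $\eta^{4/3}T$ |

### 1.1 Contributions

- **A Newton method for unstable trajectories.** If the trajectory moves little over $n$ steps, we recover those steps in logarithmically many rounds (Proposition 2). This holds even when perturbations grow by a factor $(1+\eta)^n$ over the same period.
- **An upper bound for nonconvex SGD.** We prove that every run splits into few such stretches, with high probability. The resulting algorithm has near-linear query cost and certifies its own output (Theorem 1).
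- **A matching lower bound.** Both terms in the bound are necessary (Theorem 2). The second term shows that noise creates sequential work at a constant rate, even when the loss no longer decreases.

### 1.2 Other related work

**Parallel-in-time methods.** Multigrid has been applied across the iterations of gradient methods by Schroder (2017) and Araújo et al. (2026). Shu et al. (2024) parallelize iterations approximately under a Gaussian process model, and bound stationarity rather than the distance to the sequential run. Picard iteration is standard in parallel sampling (Shih et al., 2023; Anari et al., 2024). The algorithms closest to ours are DEER (Lim et al., 2024) and DeepPCR (Danieli et al., 2023), which apply Gauss–Newton to the residuals of a recurrence. Gonzalez et al. (2024) prove that they terminate within $T$ iterations, and introduce a trust-region variant. We add a terminal penalty and a changing exponential discount.

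**Lower bounds.** Hidden chains are the standard tool against parallel optimization (Nemirovski, 1994). Building on Carmon et al. (2020), Zhou et al. (2025) show that finding an $\epsilon$-stationary point takes $\Omega(\epsilon^{-3/2})$ rounds under a Lipschitz Hessian. At $\epsilon=T^{-1/2}$ this gives the exponent $3/4$, and our noiseless instance is a chain of the same kind. Such chains spend some loss on every link, so their length is limited by $\Delta$. We remove this limit using the principle of a Brownian ratchet (Reimann, 2002).

**Techniques.** Integrating stable modes forward and unstable modes backward is the Lyapunov–Perron method (Coppel, 1978). In numerical shadowing it produces *some* nearby orbit (Grebogi et al., 1990), whereas we recover the orbit of the given initial point, without a spectral gap. Proposition 3 is an "improve or localize" inequality (Jin et al., 2018). Its scaling, and the idea of splitting a local quadratic model by the sign of the curvature, are due to Fang et al. (2019). We give a short proof of the form that we need.

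### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a symmetric matrix $H$, we set $|H|=(H^2)^{1/2}$. The letters $c,C$ and the notation $O(\cdot)$ stand for absolute constants, while $\tilde O$ and $\tilde\Theta$ also hide logarithmic factors. A *block* of length $n\ge1$ is an integer interval $[a,a+n]\subseteq[0,T]$.

## 2 Problem Setup

**Dynamics.** Let $f_0,f_1,\dots:\mathbb R^d\to\mathbb R$ be i.i.d. random functions. For $\eta\in(0,1]$ and $T\ge2$, SGD generates
$$x_{t+1}=F_t(x_t),\qquad F_t(x):=x-\eta\nabla f_t(x),\qquad 0\le t<T.$$

**Losses.** The population loss $f$ satisfies $\nabla f=\mathbb E\nabla f_t$ and $\nabla^2f=\mathbb E\nabla^2f_t$.

**Assumption 1.** We have $f(x_0)-\inf f\le\Delta$. For some $\sigma\in[0,1]$, almost surely and for all $x,y$,
$$\|\nabla^2f_t(x)\|\le1,\qquad \|\nabla^2f_t(x)-\nabla^2f_t(y)\|\le|x-y|,$$
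$$|\nabla f_t(x)-\nabla f(x)|\le\sigma,\qquad \|\nabla^2f_t(x)-\nabla^2f(x)\|\le\sigma .$$

Any finite values of these four bounds can be brought to this form by rescaling $x$ and $f$. Gradient descent is the case $\sigma=0$. Each $F_t$ is $2$-Lipschitz.

**Parallel model.** An algorithm knows $x_0,\eta,T,\Delta,\sigma$. A *query* $(t,x)$ returns $\nabla f_t(x)$ and $\nabla^2f_t(x)$. In one *round*, the algorithm submits a set of queries chosen from the answers to earlier rounds. Arithmetic is exact. Given $\varepsilon\in(0,1]$, the goal is to output $\hat x_0,\dots,\hat x_T$ with $\max_t|\hat x_t-x_t|\le\varepsilon$.

**Parameters.** For a failure probability $\alpha\in(0,1)$, we set
$$K:=1+\Delta^{1/4}(\eta T)^{3/4}+\sigma^{2/3}\eta^{4/3}T,\qquad \Lambda:=8\log(20dT^3/\alpha),$$
$$\varepsilon_0:=2^{-T}\min\Big\{\varepsilon,\frac1{80T}\Big\},\qquad k_*:=\Big\lceil\log_2\Big(4T\log\frac1{\eta\varepsilon_0}\Big)\Big\rceil=O\Big(\log T+\log\log\frac3{\eta\varepsilon}\Big).$$

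## 3 Two-Sided Integration and the Discounted Newton Method

### 3.1 A two-sided Duhamel formula

Both parts of our upper bound use the following classical representation, which is proved in Appendix A.

**Proposition 1.** Let $A$ be symmetric positive semidefinite and let $q\ge1$. Let $P$ be the spectral projector of $A$ on $[0,q]$, let $P^\perp=I-P$, and define
$$G_{t,s}:=\begin{cases}A^{t-1-s}P,&s<t,\\-A^{t-1-s}P^\perp,&s\ge t,\end{cases}$$
where negative powers are taken on the range of $P^\perp$. Let $r_0,\dots,r_{n-1}\in\mathbb R^d$.

1. We have $\|G_{t,s}\|\le q^{t-1-s}$. The sequence $w_t=\sum_{s<n}G_{t,s}r_s$ solves $w_{t+1}=Aw_t+r_t$ with $Pw_0=0$ and $P^\perp w_n=0$.
2. If $e_0=0$ and $e_{t+1}=Ae_t+r_t$, then
$$\max_{t\le n}q^{n-t}|e_t|\le|e_n|+\sum_{s<n}q^{n-s}|r_s|. \tag{1}$$

Inequality (1) holds for every $q$ and contains no factor $\|A\|^n$. The price is that the final error $e_n$ must be controlled.

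### 3.2 Solving one block

An *attempt* on a block $[a,a+n]$ starts from a point $z\approx x_a$. We shift time so that $a=0$, and set
$$\delta:=\frac1{40\eta n},\qquad q_0:=1+\frac1{2n},\qquad q_{k+1}:=q_k^2,\qquad z^0_t:=z\quad(0\le t\le n).$$

For $k=0,\dots,k_*-1$, we query the points $(t,z_t^k)$, $t<n$, in one round. We set $J_t=I-\eta\hat H_t$, where $\hat H_t$ is $\nabla^2f_t(z_t^k)$ or any matrix within $\delta q_k^{-n}$ of it in operator norm. The next path $z^{k+1}$ is the minimizer, over paths $y$ with $y_0=z$, of the strictly convex quadratic
$$\Phi_k(y):=|y_n-z|^2+n\sum_{t<n}q_{k+1}^{2(n-t)}\big|y_{t+1}-F_t(z^k_t)-J_t(y_t-z_t^k)\big|^2. \tag{2}$$

In one last round, we evaluate $F_t$ along $z_t:=z_t^{k_*}$ and replace $z_n$ by $F_{n-1}(z_{n-1})$. The attempt *succeeds* if
$$|z_{t+1}-F_t(z_t)|\le\varepsilon_0\qquad\text{for all }t<n. \tag{3}$$
An attempt with $n=1$ always succeeds.

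### 3.3 The full algorithm

Let $n_0:=\lfloor T/(2^{10}\Lambda K)\rfloor$. If $n_0=0$, we run SGD sequentially. Otherwise we cut $[0,T]$ into $\lceil T/n_0\rceil$ blocks of length at most $n_0$ and process them in order, starting from $\hat x_0=x_0$.

To process $[a,a+n]$, we make an attempt from $\hat x_a$. If it succeeds, we append its path to $\hat x$. If it fails, we split the block into parts of lengths $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ and process them in order.

## 4 Main Results: The Optimal Number of Rounds

### 4.1 Upper bound

**Theorem 1.** Under Assumption 1, the algorithm always outputs a path with $\max_t|\hat x_t-x_t|\le\varepsilon$. With probability at least $1-\alpha$, it uses
$$O(K\Lambda k_*\log T)\ \text{ rounds}\qquad\text{and}\qquad O(Tk_*)\ \text{ queries in total.}$$

**Remark 1.** The other resources are as follows.

- **Width.** A round contains at most $\max\{1,T/K\}$ queries, so the speedup in rounds is nearly linear in the number of simultaneous queries.
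- **Gradients suffice.** Forward differences with spacing $\mu$ give the Hessian to accuracy $\sqrt d\,\mu/2$. Each query can therefore be replaced by $d+1$ simultaneous gradient queries.
- **Computation.** Minimizing (2) means solving one linear system of size $nd$. This takes arithmetic depth $O(\log^2(nd))$ with polynomially many processors (Csanky, 1976).

### 4.2 Lower bound

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Suppose that $1\le\Delta\le\eta T$, $K\ge C$ and $Q\ge1$. Then there is a dimension $d\le CK\log(QK)$ such that, for every randomized algorithm making at most $Q$ queries in at most $cK$ rounds, some instance satisfying Assumption 1 has
$$\mathbb P\big(|\hat x_T-x_T|\le1\big)\le\tfrac14 .$$
The instance is $C^\infty$, and the bound holds even if a query returns the value and all derivatives of $f_t$ at the query point.

**Remark 2.** The restriction $\Delta\le\eta T$ excludes only the range in which Picard iteration is already optimal. After $k$ rounds, its error is at most $(\eta T)^k/k!$ times its initial error. It therefore needs $O(\eta T)$ rounds, up to an additive logarithm, and Theorem 2 with $\Delta=\eta T$ matches this.

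**Remark 3.** For $\sigma=\Delta=1$, the two terms of $K$ cross at $\eta=T^{-3/7}$. This is the tuning $\eta\approx\epsilon^{3/2}$, $T\approx\epsilon^{-7/2}$ with which Fang et al. (2019) find $\epsilon$-stationary points. Such a run can be reproduced in $\tilde O(\epsilon^{-3/2})$ rounds. By Zhou et al. (2025), this is the order needed to find an $\epsilon$-stationary point by any method.

## 5 Proof Outline

Appendices B and C contain the full proof of Theorem 1, and Appendix D that of Theorem 2. For a block $[a,a+n]$, we define the displacement and the accumulated Hessian noise by
$$R(a,n):=\max_{0\le t\le n}|x_{a+t}-x_a|,\qquad S(a,n):=\eta\sum_{t=a}^{a+n-1}\big(\nabla^2f_t(x_a)-\nabla^2f(x_a)\big).$$

### 5.1 Calm blocks are solved in one attempt

We call the block *calm* if
$$R(a,n)\le\frac1{80\eta n}\qquad\text{and}\qquad\max_{t\le n}\|S(a,t)\|\le\frac1{16(1+\eta n)}. \tag{4}$$

**Proposition 2.** An attempt on a calm block $[a,a+n]$ succeeds whenever $|z-x_a|\le2^a\varepsilon_0$.

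The proof shows that the error of the $k$th path at time $t$ is at most $8\delta q_k^{-(n-t)}$. Linearization squares this profile, and (1) turns the squared residual into an error of the same shape. The bound at time $n$ never improves, but its rate of decay into the past doubles at every round.

### 5.2 Few blocks fail to be calm

**Proposition 3.** With probability at least $1-\alpha$, every block $[a,a+n]$ satisfies the following.

1. $\|S(a,n)\|\le\eta\sigma\sqrt{n\Lambda}$.
2. If $\eta nR(a,n)\le1/20$, then
$$f(x_{a+n})-f(x_a)\le-\frac{R(a,n)^2}{16\eta n}+12\eta\sigma^2\Lambda^2.$$

The noise term does not grow with $n$, whereas summing the usual one-step bounds gives a term of order $n\eta^2\sigma^2$. This difference is needed for the sharp exponent $4/3$.

Violating the displacement bound within $n_0$ steps thus lowers the loss by order $(\eta n_0)^{-3}$. Requiring this drop to exceed the noise term gives the last term of $K$. Balancing the resulting number of violations, $\Delta(\eta n_0)^3$, against $T/n_0$ gives the middle term.

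### 5.3 A chain of locks

The hard instance contains a chain of random keys. Each key is revealed only near the previous one, so an algorithm learns one key per round. At spatial scale $r$, SGD crosses one link in about $1/(\eta r)$ steps and spends loss $r^3$. The budget $\Delta$ then allows $\Delta^{1/4}(\eta T)^{3/4}$ links.

To recover the spent loss, we place an uphill step in every link. Its position alternates between two locations according to one extra coordinate, which performs a random walk. The iterate climbs the step as a boat climbs a canal lock, passing each gate while the other is closed. The noise can operate the gates when $r^3\approx\eta\sigma^2$, which gives about $\sigma^{2/3}\eta^{4/3}T$ links.

## 6 Discussion

**Summary.** The parallel complexity of nonconvex SGD is the sum of a term paid for by the decrease of the loss and a term sustained by the noise. Exponential sensitivity to perturbations does not prevent a polynomial speedup.

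**Limitations.** Our results concern oracle complexity, and the two bounds differ by logarithmic factors. The algorithm solves large linear systems with exponentially large weights, so it is not a practical training method as stated. The lower bound uses a dimension larger than $K$, and low-dimensional problems may be easier.

**Future directions.** It would be useful to treat momentum and adaptive methods, whose Jacobians are not symmetric. We also do not know whether additional smoothness changes the exponent $4/3$.

## References

- N. Anari, S. Chewi and T.-D. Vuong. Fast parallel sampling under isoperimetry. *COLT*, 2024.
- G. H. M. Araújo, O. A. Krzysik and H. De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- W. A. Coppel. *Dichotomies in Stability Theory*. Springer, 1978.
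- L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.
- F. Danieli, M. Sarabia, X. Suau, P. Rodríguez and L. Zappella. DeepPCR: Parallelizing sequential operations in neural networks. *NeurIPS*, 2023.
- C. Fang, Z. Lin and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- X. Gonzalez, A. Warrington, J. Smith and S. Linderman. Towards scalable and stable parallelization of nonlinear RNNs. arXiv:2407.19115, 2024.
- X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson and S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
- C. Grebogi, S. Hammel, J. Yorke and T. Sauer. Shadowing of physical trajectories in chaotic dynamics: Containment and refinement. *Phys. Rev. Lett.*, 1990.
- C. Jin, P. Netrapalli and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.
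- Y. H. Lim, Q. Zhu, J. Selfridge and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Phys. Rep.*, 2002.
- J. B. Schroder. Parallelizing over artificial neural network training runs with multigrid. arXiv:1708.02276, 2017.
- A. Shih, S. Belkhale, S. Ermon, D. Sadigh and N. Anari. Parallel sampling of diffusion models. *NeurIPS*, 2023.
- Y. Shu, J. Fang, Y. T. He and F. R. Yu. OptEx: Expediting first-order optimization with approximately parallelized iterations. *NeurIPS*, 2024.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- H. Zhou, A. Han, A. Takeda and M. Sugiyama. The adaptive complexity of finding a stationary point. *COLT*, 2025.

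---

# Appendix

Appendix A proves the two-sided formula and Appendix B analyzes one attempt. Appendix C counts the failed attempts and completes Theorem 1. Appendix D proves Theorem 2.

## A Proof of Proposition 1

The norm bound holds because the eigenvalues of $A$ are at most $q$ on the range of $P$ and exceed $q$ on the range of $P^\perp$. The matrix $G_{t+1,s}-AG_{t,s}$ equals $P+P^\perp=I$ for $s=t$ and vanishes otherwise. This gives the recursion for $w$, and the boundary conditions follow from the definition of $G$.

For the second claim, $e-w$ solves the homogeneous recursion with $P(e_0-w_0)=0$ and $P^\perp(e_n-w_n)=P^\perp e_n$. Hence $e_t=w_t+A^{t-n}P^\perp e_n$. Taking norms and multiplying by $q^{n-t}$ gives (1). ∎

## B Analysis of One Attempt: Proof of Proposition 2

Shift time so that $a=0$. Let $u_0=z$ and $u_{t+1}=F_t(u_t)$. Since the maps $F_t$ are $2$-Lipschitz, we have $|u_t-x_t|\le2^T\varepsilon_0\le\delta/2$. Together with (4), this gives $|u_t-x_0|\le\delta$ for all $t\le n$. We prove by induction on $k$ that
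$$|z_t^k-u_t|\le8\delta\,q_k^{-(n-t)}\qquad(0\le t\le n). \tag{5}$$
For $k=0$, the left side is at most $2\delta$, and $q_0^n<2$. Now assume (5) for some $k$, and write $q=q_{k+1}$.

**Step 1: The true orbit has small cost.** By the Lipschitz continuity of the Hessian and the tolerance on $\hat H_t$,
$$\big|u_{t+1}-F_t(z_t^k)-J_t(u_t-z_t^k)\big|\le\frac\eta2|u_t-z_t^k|^2+\eta\delta q_k^{-n}|u_t-z_t^k|\le40\eta\delta^2q^{-(n-t)}=\frac\delta n\,q^{-(n-t)}.$$
Hence $\Phi_k(u)\le4\delta^2+\delta^2=5\delta^2$.

**Step 2: The new error has small residuals.** Let $e=z^{k+1}-u$ and $r_t=e_{t+1}-J_te_t$, so that $e_0=0$. Since $z^{k+1}$ solves a linear least-squares problem, Pythagoras' theorem gives
$$|e_n|^2+n\sum_{t<n}q^{2(n-t)}|r_t|^2=\Phi_k(u)-\Phi_k(z^{k+1})\le5\delta^2.$$
By Cauchy–Schwarz,
$$|e_n|+\sum_{t<n}q^{n-t}|r_t|\le\sqrt{10}\,\delta. \tag{6}$$

**Step 3: Averaging the Hessians.** Set $H_t=\nabla^2f_t(x_0)$, $H=\nabla^2f(x_0)$ and $A=I-\eta H\succeq0$. Since $|z_t^k-x_0|\le9\delta$, we have $J_t=I-\eta H_t+E_t$ with $\|E_t\|\le10\eta\delta=1/(4n)$.

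Let $S_t=S(0,t)$ and $\varsigma=1/(16(1+\eta n))$, so that $\|S_t\|\le\varsigma$. We make the standard averaging substitution $\tilde e_t=(I+S_t)e_t$. Using $S_{t+1}-S_t=\eta(H_t-H)$, we obtain
$$\tilde e_{t+1}=A\tilde e_t+B_te_t+(I+S_{t+1})r_t,\qquad B_t:=\eta HS_t-\eta S_{t+1}H_t+(I+S_{t+1})E_t.$$
Moreover, $\sum_{t<n}\|B_t\|\le2\eta n\varsigma+17/64$.

**Step 4: Closing the induction.** Let $W=\max_tq^{n-t}|e_t|$. Applying (1) to $\tilde e$ and using (6), we get
$$(1-\varsigma)W\le\tfrac{17}{16}\sqrt{10}\,\delta+\big(2\eta n\varsigma+\tfrac{17}{64}\big)W.$$
Since $\varsigma(1+2\eta n)\le1/8$, it follows that $W\le\frac{68}{39}\sqrt{10}\,\delta<8\delta$. This is (5) for $k+1$.

**Step 5: The test.** We have $\log q_{k_*}\ge2^{k_*}/(4T)\ge\log(1/(\eta\varepsilon_0))$. For $t\le n-1$, inequality (5) therefore gives $|z_t-u_t|\le8\delta\eta\varepsilon_0\le\varepsilon_0/5$. For $t\le n-2$, it follows that
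$$|z_{t+1}-F_t(z_t)|\le|z_{t+1}-u_{t+1}|+2|z_t-u_t|\le\varepsilon_0.$$
The residual at $t=n-1$ is zero by construction, so (3) holds. ∎

## C Counting the Failed Attempts

Write $\zeta_t=\nabla f_t(x_t)-\nabla f(x_t)$. We use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1) in the following form. Let $X_i$ be martingale differences that are symmetric $d\times d$ matrices, or vectors in $\mathbb R^d$, with norms bounded by constants $c_i$. Then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>\Big(\Lambda\sum_ic_i^2\Big)^{1/2}\Big)\le4d\,e^{-\Lambda/8}. \tag{7}$$
The vector case follows by symmetric dilation.

### C.1 Proof of Proposition 3

Fix a block and shift time so that it is $[0,n]$. Let $\tau=\eta n$, $R=R(0,n)$, $H=\nabla^2f(x_0)$ and $A=I-\eta H$. Take $P$ and $G_{t,s}$ from Proposition 1 with $q=1$. These matrices are determined by the iterate at the start of the block.

**Step 1: Concentration.** We have $\|G_{t,s}\|\le1$. The elementary bounds $u(1-u)^{2j}\le1/(j+1)$ and $u(1+u)^{-2(j+1)}\le1/(j+1)$, valid for $u\in[0,1]$ and $j\ge0$, give
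$$\big\||H|^{1/2}G_{n,s}\big\|^2\le\frac1{\eta(n-s)},\qquad\big\||H|^{1/2}G_{0,s}\big\|^2\le\frac1{\eta(s+1)}. \tag{8}$$
Note that $\sum_{j\le n}1/j\le\Lambda$. By (7), each of the following inequalities fails with probability at most $4de^{-\Lambda/8}$:
$$\|S(0,n)\|\le\eta\sigma\sqrt{n\Lambda},$$
$$\Big|\eta\sum_sG_{t,s}\zeta_s\Big|\le\eta\sigma\sqrt{n\Lambda}\quad(0\le t\le n),\qquad\Big|\eta\sum_s|H|^{1/2}G_{t,s}\zeta_s\Big|\le\sigma\Lambda\sqrt\eta\quad(t\in\{0,n\}).$$
There are at most $5T^3$ such inequalities over all blocks. They all hold with probability at least $1-\alpha$, and we work on this event. The first claim is proved.

**Step 2: Removing the perturbation.** Let $\phi$ be the second-order Taylor polynomial of $f$ at $x_0$, and let $b_t=\nabla f(x_t)-\nabla\phi(x_t)$. Then $|b_t|\le R^2/2$. Define
$$w_t:=-\eta\sum_{s<n}G_{t,s}(\zeta_s+b_s),\qquad y_t:=x_t-w_t.$$
By Proposition 1, we have $y_{t+1}=y_t-\eta\nabla\phi(y_t)$. Put $\nu:=\sigma\Lambda\sqrt\eta+\sqrt\tau R^2$. Step 1, (8) and $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ give
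$$|w_t|\le\sqrt\tau\,\nu\quad(0\le t\le n),\qquad\big||H|^{1/2}w_t\big|\le\nu\quad(t\in\{0,n\}).$$

**Step 3: Descent on the quadratic model.** Let $g_t=\nabla\phi(y_t)=A^tg_0$ and $D=\eta\sum_{t<n}|g_t|^2$. Since $\eta\|H\|\le1$, we have $\phi(y_n)-\phi(y_0)\le-D/2$.

The sequence $|Pg_t|$ is nonincreasing and $|P^\perp g_t|$ is nondecreasing. Hence $|Pg_n|$ and $|P^\perp g_0|$ are at most $\min_t|g_t|\le\sqrt{D/\tau}$. Since $w_n=Pw_n$ and $w_0=P^\perp w_0$, we obtain for $t\in\{0,n\}$ that
$$|\phi(x_t)-\phi(y_t)|\le|\langle g_t,w_t\rangle|+\tfrac12|\langle w_t,Hw_t\rangle|\le\nu\sqrt D+\tfrac12\nu^2.$$
Therefore
$$\phi(x_n)-\phi(x_0)\le-\tfrac12D+2\nu\sqrt D+\nu^2\le-\tfrac14D+5\nu^2.$$

**Step 4: Conclusion.** By Cauchy–Schwarz, $|y_t-y_0|\le\sqrt{\tau D}$. Thus $R\le\sqrt{\tau D}+2\sqrt\tau\,\nu$, and so $R^2/\tau\le2D+8\nu^2$. We also have $|f(x_n)-\phi(x_n)|\le R^3/6$ and $\nu^2\le2\eta\sigma^2\Lambda^2+2\tau R^4$. Combining these bounds,
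$$f(x_n)-f(x_0)\le-\frac{R^2}{8\tau}+6\nu^2+\frac{R^3}6\le-\frac{R^2}\tau\Big(\frac18-12(\tau R)^2-\frac{\tau R}6\Big)+12\eta\sigma^2\Lambda^2.$$
The bracket is at least $1/16$ when $\tau R\le1/20$. ∎

### C.2 Proof of Theorem 1

If $n_0=0$, then $T<2^{10}\Lambda K$ and the sequential run meets the bounds. Assume that $n_0\ge1$, so that $K\le T/n_0=O(\Lambda K)$.

**Step 1: Accuracy.** Every accepted step satisfies (3). By induction, $|\hat x_t-x_t|\le(2^t-1)\varepsilon_0\le\varepsilon$. This also verifies the hypothesis of Proposition 2 on the starting point of every attempt.

**Step 2: The choice of $n_0$.** The definitions of $n_0$ and $K$ give $\sigma^{2/3}\eta^{4/3}n_0\Lambda\le2^{-10}$ and $\Delta(\eta T)^3\le K^4$. Since $\eta,\sigma\le1$, it follows that
$$\eta^2\sigma^2n_0\Lambda\le2^{-10},\qquad\eta^4\sigma^2n_0^3\Lambda^3\le2^{-30},\qquad\Delta(\eta n_0)^3\le2^{-30}K. \tag{9}$$
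We now work on the event of Proposition 3. By (9), we have $(1+\eta n_0)\,\eta\sigma\sqrt{n_0\Lambda}\le1/16$. The second condition in (4) therefore holds for every block of length at most $n_0$.

**Step 3: Epochs.** We divide the true trajectory into epochs, starting with $a=0$. The epoch that starts at $a$ is $[a,a+\ell]$, where $\ell$ is the largest integer in $[0,\min\{n_0,T-a\}]$ such that $\eta\ell R(a,\ell)\le1/160$. If $a+\ell<T$, we call the step from $a+\ell$ to $a+\ell+1$ a *break*, and start the next epoch at $a+\ell+1$.

A block of length $n$ that contains no break lies in one epoch. Its displacement is then at most $2R(a,\ell)\le1/(80\eta n)$, so it is calm. By Proposition 2, every block on which an attempt fails contains a break.

**Step 4: The number of breaks.** For a single step of size $p=|x_{t+1}-x_t|$, smoothness and the identity $\nabla f(x_t)=-(x_{t+1}-x_t)/\eta-\zeta_t$ give
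$$f(x_{t+1})-f(x_t)\le-\frac{p^2}{2\eta}+\sigma p\le-\frac{p^2}{4\eta}+\eta\sigma^2. \tag{10}$$
Set $\kappa_0:=2^{-20}(\eta n_0)^{-3}$. By (9), we have $13\eta\sigma^2\Lambda^2\le\kappa_0$. By Proposition 3 and (10), an epoch together with its break raises $f$ by at most $\kappa_0$.

Call an epoch *short* if $\ell<\min\{n_0,T-a\}$. At most $T/n_0+1$ epochs are not short. For a short epoch whose break has size $p$, the maximality of $\ell$ gives
$$R(a,\ell)+p\ge R(a,\ell+1)>\frac1{160\eta(\ell+1)}.$$
We use $R^2/\ell+p^2\ge(R+p)^2/(\ell+1)$, with the first term omitted if $\ell=0$. Since $\ell+1\le n_0$, a short epoch and its break lower $f$ by at least
$$\frac{(R(a,\ell)+p)^2}{16\eta(\ell+1)}-\kappa_0\ge\frac1{16\cdot160^2(\eta n_0)^3}-\kappa_0\ge\kappa_0.$$
The total decrease of $f$ is at most $\Delta$, and $\Delta/\kappa_0\le K$ by (9). Hence there are at most $K+T/n_0+1$ short epochs, and the number $N_{\rm br}$ of breaks is $O(T/n_0)$.

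**Step 5: Rounds and queries.** Blocks at the same depth $i$ of the splitting share no step, so at most $N_{\rm br}$ of them fail. A failed block has length at least $2$. Its depth therefore satisfies $2^i<n_0$, and its length is at most $2^{1-i}n_0$.

Each failure creates two new attempts with the same total length. There are thus $O((T/n_0)\log T)$ attempts, of total length at most $T+4N_{\rm br}n_0=O(T)$. An attempt of length $n$ uses $k_*+1$ rounds of $n$ queries each. ∎

## D Analysis of the Chain of Locks: Proof of Theorem 2

We build a *drift instance* and a *noise instance*, and use the one that corresponds to the larger of the two nonconstant terms of $K$.

### D.1 Construction

Fix the following $C^\infty$ functions of one variable.

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.
- $\gamma$ satisfies $\gamma(0)=0$ and $0\le\gamma'\le1$, with $\gamma'=1$ on $[0,8]$ and $\gamma'=0$ outside $(-1,9)$. In particular, $|\gamma|\le9$.
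- $\beta_1(u)=9\chi(u-2)$ and $\beta_2(u)=9\chi(u-4)$ are the two gates of a lock.
- $\Gamma$ is nondecreasing, equals the identity on $(-\infty,10]$ and is constant on $[11,\infty)$.
- $\theta$ has period $4$ and values in $[0,1]$. It equals $0$ on $[-\frac12,\frac12]$ and $1$ on $[\frac32,\frac52]$.

The keys $s_1,\dots,s_N$ are independent and uniform in $\{\pm m^{-1/2}\}^m$. For $v\in\mathbb R$ and $y=(y_1,\dots,y_N)\in(\mathbb R^m)^N$, define
$$\psi_0:=1,\qquad\psi_j:=\chi\big(3-|y_j-9s_j|\big),\qquad V(y):=\sum_{j=1}^N(\beta_1-\beta_2)(|y_j|)\ge0.$$
With $\lambda=0$ for the drift instance and $\lambda=1$ for the noise instance, let
$$U(v,y):=-\sum_{j=1}^N\psi_{j-1}\,\gamma(\langle s_j,y_j\rangle)+\lambda\Big(\sum_{j=1}^N\beta_2(|y_j|)+\theta(v)\,\Gamma(V(y))\Big). \tag{11}$$

**Lemma 1.** The second and third derivatives of $U$ have operator norms at most an absolute constant $C_1$. Moreover, $U(0)=0$. We have $U\ge-9N$ if $\lambda=0$, and $U\ge-9$ if $\lambda=1$.

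*Proof.* Each radial factor is constant within distance $2$ of its center. At larger distances, the first three derivatives of the norm are bounded independently of $m$. Hence every summand of the two sums in (11), and of $V$, has bounded derivatives up to order three.

Each summand involves at most two consecutive blocks $y_{j-1},y_j$. For $k\in\{2,3\}$, the $k$th derivative of such a sum in a direction $w$ is therefore at most $C\sum_j(|w_{j-1}|^2+|w_j|^2)^{k/2}\le C'|w|^k$ in absolute value, where $w_0=0$.

Since $V$ is nonnegative with bounded Hessian, we have $|\nabla V|^2\le CV$. Thus $\nabla V$ is bounded on $\{V\le11\}$, and $\Gamma(V)$ has bounded derivatives of orders $0$ to $3$. This proves the first claim.

The bound $U\ge-9N$ is immediate. If $\psi_j>0$ with $j\ge1$, then $|y_j|>6$, so $\beta_2(|y_j|)=9$. For $\lambda=1$, every term of the first sum except $j=1$ is therefore compensated by a term of the second sum. The last term of (11) is nonnegative, so $U\ge-9$. ∎

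Set $\kappa:=\min\{1/C_1,\,1/(1+9\|\chi'\|_\infty)\}\le1/10$. Let $M\ge\kappa^{-1/2}$ be an absolute constant, to be fixed in Lemma 3. In the coordinates $x=(Mrv,\,ry)$, the instance is
$$x_0=0,\qquad f(x)=\kappa r^3U(v,y),\qquad f_t(x)=f(x)+\lambda\sigma\xi_t\,Mrv,$$
where the $\xi_t$ are independent uniform signs. The scale $r$ and the effective step $h:=\kappa\eta r$ are given by

| Instance | $r$ | $hT$ |
|---|---|---|
| Drift | $(\Delta/(\eta T))^{1/4}$ | $\kappa\,\Delta^{1/4}(\eta T)^{3/4}$ |
| Noise | $(\eta\sigma^2/(\kappa M^2))^{1/3}$ | $(\kappa/M)^{2/3}\sigma^{2/3}\eta^{4/3}T$ |

In both cases $r\le1$, and for the instance that we use, $cK\le hT\le K$. We take
$$N:=\lfloor p_0hT/24\rfloor,\qquad m:=\lceil3\log(8(Q+1)N)\rceil,$$
where $p_0\in(0,1]$ is the absolute constant from the proof of Lemma 3. The dimension is $d=Nm+1\le CK\log(QK)$.

By Lemma 1, the smoothness conditions of Assumption 1 hold. The gradient noise has norm $\lambda\sigma$, and the Hessian noise is zero. The gap $f(0)-\inf f$ is at most $9N\kappa r^3\le\Delta$ for the drift instance, and at most $9\kappa r^3\le1\le\Delta$ for the noise instance.

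### D.2 SGD traverses the chain

A superscript $+$ denotes the value after one step. In the new coordinates, SGD reads
$$y^+=y-h\nabla_yU,\qquad v^+=v-\frac h{M^2}\,\partial_vU-\lambda\sqrt h\,\xi_t. \tag{12}$$
The last term uses $\eta\sigma/(Mr)=\sqrt h$, which holds for the noise instance.

**Lemma 2.** At all times, $y_j=u_js_j$ with $u_j\in[0,10]$, and $V(y)\le9$. With the conventions $u_0=10$ and $u_{N+1}=0$,
$$u_j^+=u_j+h\Big[\chi(u_{j-1}-6)\gamma'(u_j)+\chi'(u_j-6)\gamma(u_{j+1})-\lambda\big(\theta(v)\beta_1'(u_j)+(1-\theta(v))\beta_2'(u_j)\big)\Big]. \tag{13}$$
Each of the conditions $u_j\ge3$ and $u_j\ge7$ holds forever once it holds.

*Proof.* We argue by induction on time, with the additional hypothesis that $u_j>0$ implies $u_{j-1}>6$. All hypotheses hold at $y=0$. They imply that at most one $u_j$ lies in $(0,6]$. Hence $V(y)\le9$, and $\Gamma$ is the identity near $V(y)$. Differentiating (11) now shows that $y_j^+$ is a multiple of $s_j$ and gives (13).

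Since $h\le\kappa$, each $u_j$ changes by at most $1$. The first two terms in the bracket are nonnegative and vanish for $u_j\ge9$. The last term is nonpositive and vanishes outside $(2,3)\cup(4,5)$. Consequently, the conditions $u_j\in[0,10]$ and $u_j\ge3$ are preserved, and $u_j$ cannot decrease once $u_j\ge5$.

Finally, if $u_{j-1}\le6$, then $u_j=0$ and the bracket vanishes. Thus $u_j^+>0$ implies $u_{j-1}>6$, and hence $u_{j-1}^+>6$. ∎

We call link $j$ *complete* when $u_j\ge7$.

**Lemma 3.** If $M$ and $K$ are large enough, then for every choice of keys, all $N$ links are complete at time $T$ with probability at least $7/8$.

*Proof.* **Step 1: The drift instance.** Let $j$ be the first incomplete link. Then $\chi(u_{j-1}-6)=1$ from now on. By (13), $u_j$ increases by at least $h$ per step until the link is complete. Each link takes at most $8/h$ steps, and $8N/h\le T$.

**Step 2: Crossing one lock.** Now let $\lambda=1$, and again let $j$ be the first incomplete link. When $\theta(v)=0$ and $u_j<3$, the value $u_j$ increases by at least $h$. The same holds when $\theta(v)=1$ and $3\le u_j<7$. By Lemma 2, the link is completed in any period that contains at least $3/h$ steps with $\theta(v)=0$, followed later by at least $4/h$ steps with $\theta(v)=1$.

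**Step 3: The noise operates the lock.** Split time into windows of $\lfloor12/h\rfloor$ steps. For $v_0\in\frac18\mathbb Z\cap[0,4]$, let $\pi_{v_0}:[0,12]\to\mathbb R$ be the continuous path that starts at $v_0$, equals $0$ on $[1,5]$, equals $2$ on $[6,12]$, and is linear on the two remaining intervals.

As $h\to0$, Donsker's theorem shows that the interpolated walk $-\sqrt h\sum_{i<t}\xi_i$, indexed by the time $ht$, converges in law to Brownian motion in $C[0,12]$. Every open ball around a continuous path starting at $0$ has positive Wiener measure. Since there are finitely many $v_0$, there are absolute constants $h_0,p_0>0$ such that, for all $h\le h_0$ and all $v_0$,
$$\mathbb P\Big(\max_{t\le12/h}\Big|v_0-\sqrt h\sum_{i<t}\xi_i-\pi_{v_0}(ht)\Big|<\frac18\Big)\ge p_0. \tag{14}$$

Choose $M$ so large that $h\le(\kappa/M)^{2/3}\le h_0$ and $108\|\theta'\|_\infty/M^2\le1/8$. By Lemma 2, we have $|\partial_vU|\le9\|\theta'\|_\infty$ along the trajectory. The drift term in (12) therefore moves $v$ by at most $1/8$ over a window.

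At the start of a window, pick $v_0$ within $1/8$ of $v$ modulo $4$. On the event (14) for the signs of this window, $v$ stays within $3/8$ of $\pi_{v_0}$ modulo $4$. The window then contains at least $4/h-1\ge3/h$ steps with $\theta(v)=0$, followed by at least $6/h-2\ge4/h$ steps with $\theta(v)=1$.

**Step 4: Conclusion.** Given the past, each window completes a further link with probability at least $p_0$, as long as an incomplete link remains. There are at least $\lfloor hT/12\rfloor$ windows, and $N\le p_0hT/24$. The claim follows by comparison with a binomial variable and Chebyshev's inequality, once $hT$ exceeds an absolute constant. ∎

### D.3 An algorithm learns one key per round

We may assume that the algorithm uses exactly $k_0\le N/2$ rounds and at most $Q$ queries, whatever answers it receives. Fix its internal randomness and the signs $\xi_t$, all of which are independent of the keys.

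**Step 1: Guessing a key.** Say that a point $(v,y)$ *hits* key $j$ if $|y_j-9s_j|\le3$. This implies $y_j\ne0$ and $\langle s_j,y_j/|y_j|\rangle\ge\sqrt8/3$. By Hoeffding's inequality, a point that is independent of $s_j$ hits key $j$ with probability at most $e^{-4m/9}\le e^{-m/3}$.

**Step 2: A reference run.** Let $U^{(k)}$ be obtained from (11) by keeping only the terms $j\le k$ of the first sum. It depends only on $s_1,\dots,s_k$. It coincides with $U$ near every point that hits none of the keys $k,\dots,N$.

Consider the run in which round $k$ is answered using $U^{(k)}$ in place of $U$. In this run, the queries of round $k$ depend only on $s_1,\dots,s_{k-1}$, and the output depends only on $s_1,\dots,s_{k_0}$. Let $\mathcal G$ be the event that, for every $k$, no query of round $k$ hits a key $j\ge k$, and that the output $\hat x_T$ hits no key $j>k_0$. By Step 1,
$$\mathbb P(\mathcal G^c)\le(Q+1)Ne^{-m/3}\le1/8.$$
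On $\mathcal G$, induction on the round shows that the actual run coincides with the reference run.

**Step 3: The error.** With probability at least $3/4$, both $\mathcal G$ and the event of Lemma 3 hold. At time $T$ we then have $|y_j-9s_j|\le2$ for every $j$. The output, in contrast, has $|\hat y_j-9s_j|>3$ for at least $N/2$ indices $j$. Hence $|\hat x_T-x_T|^2\ge r^2N/2$.

We have $N\ge cK$ and $r=hT/(\kappa\eta T)\ge cK/(\eta T)$. Since $\Delta\ge1$, we also have $\eta T\le K^{4/3}$. Thus $r^2N\ge cK^{1/3}$, which exceeds $2$ when $K$ is large enough.

Averaged over the keys, the algorithm therefore achieves $|\hat x_T-x_T|\le1$ with probability at most $1/4$. The same bound holds for at least one fixed choice of keys. Since $\lfloor N/2\rfloor\ge cK$, this proves Theorem 2. ∎
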